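# Optimal Strategy-Proof Location of Five or More Facilities Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized median rules give an explicit search space for locating one facility on a line without money. For several facilities, Golowich et al. [2018] proposed learning a strategy-proof mechanism of minimum expected social cost. We prove that, for deterministic mechanisms and correlated peaks, this design problem is uncomputable. Fix any $K\ge5$ facilities and any sufficiently large number of agents. Then no algorithm approximates the optimal cost to arbitrary precision, even when the distribution is uniform on a finite list of rational profiles. We also give such a distribution on which strategy-proofness costs nothing, yet every strategy-proof mechanism computed by a finite network of ReLU, threshold, sigmoid or softmax units loses a fixed amount, whatever its size. Finally, no computable regret tolerance guarantees that the cost of an almost strategy-proof mechanism can be nearly matched by a strategy-proof one.

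## 1 Introduction

A planner must place $K$ facilities on a line. Each agent has a private ideal location, her *peak*, and wants a facility close to it. The planner cannot use payments, and seeks a *strategy-proof* mechanism, under which no agent gains by misreporting.

For one facility the problem is solved. The unanimous strategy-proof mechanisms are the generalized median rules [Moulin, 1980; Border and Jordan, 1983], and the median minimizes social cost at every profile. For two facilities there are characterizations under additional axioms [Miyagawa, 2001; Heo, 2013]. For three or more, no deterministic anonymous strategy-proof mechanism has a bounded worst-case approximation ratio [Fotakis and Tzamos, 2014].

Golowich et al. [2018] therefore asked for the strategy-proof mechanism of least *expected* social cost under a joint distribution of peaks. They gave two methods. MoulinNet is strategy-proof by construction, but does not cover all strategy-proof mechanisms when $K>1$. RegretNet-nm needs no characterization, but only makes the gain from misreporting (the *regret*) small. One would like either a complete architecture of the first kind, or a guarantee that sufficiently small regret reveals the true optimum.

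We show that neither is available in general. For deterministic mechanisms, every $K\ge5$, and every sufficiently large number of agents, we prove the following.

- Deciding whether strategy-proofness costs anything on a finite training set is at least as hard as the halting problem. This holds with a computable gap, so the optimal cost cannot be computed to arbitrary precision (Section 3).
- Systems of functional equations can be embedded in the design problem (Sections 4–6). This is the main technical step.
- On one fixed training set, all strategy-proof mechanisms given by finite networks with standard units are bounded away from optimal. Moreover, no effectively enumerable family of strategy-proof mechanisms approaches the optimum on every training set (Section 7). In this sense Moulin's theorem has no counterpart for five or more facilities.
- No computable regret tolerance certifies that a cost is nearly attainable under exact strategy-proofness (Section 7).

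Our distributions are correlated, and the gaps are small and depend on the instance. We make no claim about product distributions, about $K\in\{2,3,4\}$, or about constant-factor approximation.

The source of the difficulty is elementary. An agent choosing between facilities at $\ell$ and $r$ switches at the threshold $(\ell+r)/2$. Four thresholds built from two left and two right endpoints satisfy a linear equation. These endpoints may depend on the report of a distant agent, so the thresholds are functions. When two agents compete for one spare facility, their threshold functions can be forced to be mutually inverse. Addition and inversion suffice to simulate computation.

### 1.1 Related Work

Conitzer and Sandholm [2002] showed that deterministic automated mechanism design is NP-complete for finite type and outcome spaces. Daskalakis et al. [2014] showed that revenue-optimal multi-item design is #P-hard. Our input is also finite, but strategy-proofness is required at all real profiles, as usual in facility location. We know of no earlier undecidability result for this problem.

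Sui et al. [2013] and Auricchio and Zhang [2024] study the expected cost of percentile rules. The regret-based approach is due to Dütting et al. [2017]. Brânzei and Procaccia [2015] and Rogowski and Dziubiński [2026] develop finite, verifiable representations of single-facility mechanisms. The latter show that piecewise-linear representations capture every deterministic, onto, strategy-proof mechanism on a metric graph, in contrast with our Theorem 3. Recent positive results for several facilities use randomization [Aziz et al., 2026; Jia, 2026].

We use several known tools. Option sets are due to Barberà and Peleg [1990], and the observation about co-located agents in Lemma 1 appears in Lu et al. [2010]. The encoding of word equations by matrices follows Paterson [1970] and Blondel and Canterini [2003]; see Rote [2024] for its history and for versions with fixed matrices. The self-similar functions in Lemma 2 are of the kind used in fractal interpolation [Barnsley, 1986].

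## 2 Preliminaries

There are $n$ agents with peaks in $\Omega=[0,1]$. An agent with peak $x_i$ has cost $d(x_i,o)=\min_k|x_i-o_k|$ for an outcome $o\in\Omega^K$. We often treat outcomes as sets. A *mechanism* is a Borel map $f:\Omega^n\to\Omega^K$. It is *strategy-proof* if
$$d(x_i,f(x))\le d(x_i,f(x_i',x_{-i}))\tag{1}$$
for all $i$, $x$ and $x_i'$. Its *regret* is the supremum of the left side minus the right side. We do not require anonymity, unanimity or continuity.

For a distribution $\mathcal D$ on $\Omega^n$, the expected social cost and the *first-best* cost are
$$g(f;\mathcal D)=\mathbb E\Big[\frac1n\sum_i d(x_i,f(x))\Big],\qquad \mathrm{fb}(\mathcal D)=\mathbb E\Big[\min_{o}\frac1n\sum_i d(x_i,o)\Big].$$
Let $\mathrm{opt}(\mathcal D)$ be the infimum of $g(f;\mathcal D)$ over strategy-proof $f$. We call $\mathcal D$ *empirical* if it is uniform on finitely many rational profiles. In that case $\mathrm{fb}(\mathcal D)$ is easy to compute.

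**Lemma 1.** *Let $f$ be strategy-proof.*

*(a) If all agents of a group report $p$ in $x$, and $x'$ agrees with $x$ outside the group, then $d(p,f(x))\le d(p,f(x'))$.*

*(b) The option set $O=\bigcup_{x_i'}f(x_i',x_{-i})$ is closed, and $f(x)$ contains a point of $O$ nearest to $x_i$.*

*Proof.* For (a), move the agents from $x'$ to $p$ one at a time and apply (1). For (b), (1) says that $d(x_i,f(x))=d(x_i,O)$. In particular, an agent who reports a limit point of $O$ receives a facility there. □

## 3 Uncomputability of Optimal Mechanisms

**Theorem 1.** *For every $K\ge5$ there is $n_0$ such that the following holds for all $n\ge n_0$. From a Turing machine $M$ one can compute an empirical distribution $\mathcal D_M$ on $\Omega^n$ and a rational $\gamma_M>0$ such that:*

*(a) if $M$ does not halt, some strategy-proof mechanism has cost $\mathrm{fb}(\mathcal D_M)$;*

*(b) if $M$ halts, every strategy-proof mechanism has cost at least $\mathrm{fb}(\mathcal D_M)+\gamma_M$.*

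*Hence no algorithm takes an empirical $\mathcal D$ and a rational $\epsilon>0$ and returns $\mathrm{opt}(\mathcal D)$ to within $\epsilon$.*

The proof passes through the following problem.

**Definition 1** (Functional systems)**.** A *functional system* has finitely many unknown nondecreasing functions $\varphi_a:[0,1]\to\mathbb R$ and unknown constants $\kappa_j$. Each unknown has a prescribed closed rational interval in $(0,1)$, possibly a point. There are finitely many constraints of the forms
$$\varphi_a(t)+\varphi_b(t)=\varphi_c(t)+\varphi_d(t)\quad\text{(sum)},\qquad \varphi_a(t)=\varphi_b\big(\tfrac{t+\kappa_j}{2}\big)\quad\text{(halving)}.$$
There is also at most one *order* constraint, $\varphi_a(t)\le\varphi_b(t)$ for $t\in W$. Here $a\ne b$, and $W\subseteq[0,1]$ is a nondegenerate closed rational interval.

In an *exact solution*, the unknowns take values in their intervals and the constraints hold for all $t$. In an *$\epsilon$-solution*, the values lie within $\epsilon$ of the intervals and the constraints hold for all but countably many $t$. We always take $\epsilon$ small enough that the enlarged intervals lie in $(0,1)$.

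**Theorem 2** (Embedding)**.** *Let $K\ge5$. Each functional system determines a number $n_0$, independent of $W$, with the following property. Given the system, $n\ge n_0$ and a rational $\epsilon>0$, one can compute an empirical $\mathcal D$ on $\Omega^n$ and a rational $\gamma>0$ such that:*

*(a) if the system has an exact solution, some strategy-proof $f$ has $g(f;\mathcal D)=\mathrm{fb}(\mathcal D)$;*

*(b) if a strategy-proof $f$ has $g(f;\mathcal D)<\mathrm{fb}(\mathcal D)+\gamma$, the system has an $\epsilon$-solution whose functions are first-order definable in $(\mathbb R,+,\cdot,<,f)$.*

We prove Theorem 2 in Sections 4–6. To apply it, we first express matrix products by a functional system.

Let $A_1,\dots,A_L$ be square integer matrices, $v$ an integer column vector and $c$ an integer row vector. Fix a power $\rho$ of $1/2$ with $\rho\le1/(4L+8)$, and a positive integer $Q$ with $\|A_j\|_\infty\le\rho Q$ for all $j$. For $0\le j\le L$, let $\kappa_j$ be an unknown constant with prescribed value $(j+1)/(L+2)$, and put
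$$\sigma_j(t)=\kappa_j+\rho(t-\kappa_j).$$
For a word $w=w_1\cdots w_k$ over $\{1,\dots,L\}$, write $A_w=A_{w_1}\cdots A_{w_k}$ and $\sigma_w=\sigma_{w_1}\circ\dots\circ\sigma_{w_k}$. Let $\mathcal C$ be the closed convex hull of the vectors $Q^{-|w|}A_wv$, including $v$ itself.

**Lemma 2.** *There are a rational $\delta>0$ and a functional system without an order constraint, in which certain differences $(\varphi_a-\varphi_0)/\delta$ represent the coordinates of a vector function $h$ and the product $c\,h$, such that:*

*(a) there is an exact solution in which $h$ maps $\sigma_w([0,1])$ into $Q^{-|w|}A_w\mathcal C$ for every $w$;*

*(b) in every $\epsilon$-solution with $\epsilon<\delta/2$, for all but countably many $t$, the vector $h(\sigma_w(\sigma_0(t)))$ is a positive multiple of $A_wv$ for every $w$.*

*Proof.* Consider the equations
$$h(\sigma_0(t))=e(t)\,v,\qquad Q\,h(\sigma_j(t))=A_jh(t)\quad(1\le j\le L).\tag{2}$$
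Take $e\equiv1$ and the prescribed $\kappa_j$. The intervals $\sigma_j([0,1])$ lie in $[\rho,1-\rho]$ and are at least $2\rho$ apart. Given $h$, define a new function on these intervals by (2), interpolate linearly between them, and extend it by constants at both ends. This operation preserves the $(\|v\|_\infty/\rho)$-Lipschitz functions $[0,1]\to\mathcal C$ and contracts the supremum distance. Its fixed point is a Lipschitz solution of (2) with the property in (a).

We now encode (2). Represent a scalar function $p$ by an unknown $\varphi_p$, with $p=(\varphi_p-\varphi_0)/\delta$.

- The relation $p+p'=p''$ is the constraint $\varphi_p+\varphi_{p'}=\varphi_{p''}+\varphi_0$.
- The map $\sigma_j$ is an iterate of $t\mapsto(t+\kappa_j)/2$, so chains of halving constraints define $\varphi_p\circ\sigma_j$ and $\varphi_0\circ\sigma_j$. Then $p'=p\circ\sigma_j$ is the constraint $\varphi_{p'}+\varphi_0\circ\sigma_j=\varphi_p\circ\sigma_j+\varphi_0$.

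Finitely many such steps express (2) and the product $c\,h$. Finally, impose $\varphi_e+\varphi_-=\varphi_0+\varphi_+$, where $\varphi_-$ and $\varphi_+$ have prescribed values $1/2$ and $1/2+\delta$. All other functions have the interval $[1/4,3/4]$.

For (a), take $\varphi_0(t)=(1+t)/3$. The finitely many represented functions are Lipschitz. So for small enough $\delta\le\rho$, all unknowns are nondecreasing and lie in their intervals.

For (b), outside a countable set we have (2) and $e\ge1-2\epsilon/\delta>0$. The $\sigma_j$ are injective and map $[0,1]$ into itself, so iterating (2) excludes only countably many $t$. □

*Proof of Theorem 1.* Apply the standard reduction to the modified Post correspondence problem [Hopcroft and Ullman, 1979] to a universal machine. Only the first pair of words depends on the input. We obtain a fixed list of pairs $(\alpha_k,\beta_k)$ of words over $\{1,2\}$, and a word $y$ computable from $M$, such that $M$ halts if and only if $y\alpha_w=\beta_w$ for some index sequence $w$. Here $\alpha_w$ and $\beta_w$ denote concatenations.

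Read words as base-3 numerals, so that distinct words have distinct values. Appending a fixed pair of words to two words of values $X,Y$ acts linearly on the row vector $(X,Y,1)$, and hence on its tensor square in $\mathbb R^9$. Define integer matrices on $\mathbb R^9\oplus\mathbb R^9$ for three kinds of letters.

- A digit appends itself to the first word in the first summand, and annihilates the second summand.
- The letter $\#$ moves the first summand to the second, discarding the old second summand.
- An index $k$ appends $(\alpha_k,\beta_k)$ in the second summand, and annihilates the first.

Let $c$ encode two empty words in the first summand, and let $v$ read $(X-Y)^2-1$ from the second. Then $cA_{y\#}A_wv<0$ exactly when $w$ consists of indices and $y\alpha_w=\beta_w$.

Take the system of Lemma 2 for these fixed matrices. Add the order constraint $c\,h\ge0$ on $W=\sigma_{y\#}([0,1])$, where $W$ is computed from the prescribed $\kappa_j$. Apply Theorem 2 with $\epsilon<\frac12\min\{\delta,\rho^{|y|+2}\}$. Only $W$ and $\epsilon$ depend on $M$, so $n_0$ does not.

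If $M$ does not halt, then $cA_{y\#}$ is nonnegative on $\mathcal C$. Lemma 2(a) therefore gives an exact solution.

If $M$ halts, choose $w$ with $cA_{y\#w}v<0$. With the prescribed constants, $\sigma_{y\#w}(\sigma_0(t))$ lies in $W$, at least $\rho^{|y|+2}$ from its ends. Perturbing the constants by $\epsilon$ moves this point by at most $2\epsilon$, so it stays in $W$. By Lemma 2(b), any $\epsilon$-solution would violate the order constraint at uncountably many points. Hence there is no $\epsilon$-solution. □

## 4 Threshold Graphs for Functional Systems

As a first step toward Theorem 2, we replace functions by the thresholds of two variables $z=(z_1,z_2)\in[0,1]^2$. For $i\in\{1,2\}$ we write $i'=3-i$.

**Definition 2** (Threshold graphs)**.** A *threshold graph* is a finite simple bipartite graph with sides 1 and 2. Each end of each edge is a *literal* $\lambda$. It has a sign, and a nondegenerate closed rational *window* $W_\lambda\subseteq[0,1]$, which is $[0,1]$ unless stated otherwise. There are two kinds of nodes.

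- A *copy node* has literals of both signs and a rational interval $[p,p']\subseteq[0,1]$.
- A *sum node* has exactly two positive and two negative literals.

Assign each literal a threshold $\theta_\lambda:[0,1]\to\mathbb R$. A positive literal on side $i$ *holds* at $z$ if $z_{i'}\in W_\lambda$ and $z_i>\theta_\lambda(z_{i'})$. For a negative literal the last condition is $z_i<\theta_\lambda(z_{i'})$. The thresholds are *consistent* if the two literals of an edge never both hold.

An *exact solution* consists of consistent Borel thresholds such that those at a copy node coincide and take values in $[p,p']$, and those at a sum node take values in $[-1,2]$, with the positive pair having the same sum as the negative pair.

An *$\epsilon$-solution* consists of consistent thresholds such that those at a copy node coincide and take values in $[p-\epsilon,p'+\epsilon]$, and at a sum node the sum of the positive pair is at most the sum of the negative pair.

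**Lemma 3.** *From a functional system one can compute a threshold graph, in which $W$ affects only one window, with the following properties. An exact solution of the system yields an exact solution of the graph. An $\epsilon$-solution of the graph yields an $\epsilon$-solution of the system whose functions are thresholds of copy nodes.*

*Proof.* Call a literal *southeast* if it is positive on side 1 or negative on side 2, and *northwest* otherwise.

*Construction.* For each unknown, create an oriented cycle of eight copy nodes, alternating between the sides. Each edge has a southeast literal at its tail and a northwest literal at its head. One designated node carries the prescribed interval of the unknown, and the others carry $[0,1]$. The designated node is on side 1 for a function and on side 2 for a constant. For a constant, add a second such cycle that shares only the designated node with the first, with the signs on side 1 reversed.

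To *attach* a literal to an unknown, join it to a new literal of the opposite compass type, at a node of the unknown's first cycle on the other side. Four nodes are available, so the graph can be kept simple. The *gadget* $(a,b\mid c,d)$ is a sum node with its positive literals attached to the unknowns $a,b$ and its negative literals attached to $c,d$.

- For a sum constraint, add $(\varphi_a,\varphi_b\mid\varphi_c,\varphi_d)$ and its reverse on side 1.
- For a halving constraint, add $(\varphi_a,\kappa_j\mid\varphi_b,\varphi_b)$ and its reverse on side 2.
- For the order constraint, add a southeast literal with window $W$ at a side-1 node of the cycle of $\varphi_b$, and attach it to $\varphi_a$.

*Exact solutions.* Associate with a function $\varphi$ the region $\{z_1>\varphi(z_2)\}$, and with a constant $\kappa$ the region $\{z_2<\kappa\}$. We choose thresholds so that southeast literals on or attached to a first cycle hold only inside its region, and northwest literals hold only outside it. This gives consistency.

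For $\varphi$, use $\varphi$ on side 1 and $\psi(s)=\inf\{t:\varphi(t)\ge s\}$ on side 2, with $\inf\emptyset=1$. For $\kappa$, use $\kappa$ on side 2 and the indicator of $z_2\ge\kappa$ on side 1. On its second cycle use the mirror image under $z_1\mapsto1-z_1$.

The one exception is in a halving gadget, where the literal attached to $\varphi_a$ gets the threshold $2\psi_b-\kappa_j\in[-1,2]$. It respects the region of $\varphi_a$ because $\varphi_a(t)=\varphi_b((t+\kappa_j)/2)$. All sum nodes now balance. The order edge is consistent because, over $W$, the region of $\varphi_b$ lies in that of $\varphi_a$.

*Approximate solutions.* Fix a first cycle. Let $S_k$ and $N_k$ be the sets where the southeast and northwest cycle literals of its $k$-th node hold. Put $S=\bigcap_kS_k$ and $N=\bigcap_kN_k$.

A point of $S_k$ is not in $N_{k+1}$. From it, any step east (if node $k+1$ is on side 1) or south (if it is on side 2) lands in $S_{k+1}$. Following a staircase around the cycle, we see that every point of the square strictly southeast of a point of some $S_k$ lies in $S$. Going backwards, every point strictly northwest of a point of some $N_k$ lies in $N$.

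It follows that the designated threshold, whose values lie in $(0,1)$, is nondecreasing. For a constant, the mirrored cycle shows that it is also nonincreasing. We take the designated thresholds as the values of the unknowns. For $s,t\in(0,1)$ we then have:

- if $\varphi$ is continuous at $t$, then $(s,t)\in S$ for $s>\varphi(t)$, and $(s,t)\in N$ for $s<\varphi(t)$;
- for a constant, $(s,t)\in S$ for $t<\kappa$, and $(s,t)\in N$ for $t>\kappa$.

An attached southeast literal fails on $N$, and an attached northwest literal fails on $S$. We check the constraints at interior points where the functions involved are continuous, which excludes only countably many $t$.

In a side-1 gadget, a positive threshold attached to $\varphi$ is at least $\varphi(t)$, and a negative one is at most $\varphi(t)$. The two gadgets thus give the sum constraint. If $t\in W$ and $\varphi_b(t)<s<\varphi_a(t)$, both literals of the order edge hold at $(s,t)$. So the order constraint holds too.

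In a side-2 gadget, $(s,t)\in S$ implies $t\le\theta(s)$ for a positive literal, and $(s,t)\in N$ implies $\theta(s)\le t$ for a negative one. Put $\bar t=(t+\kappa_j)/2$, and suppose that $\varphi_a(t)<s<\varphi_b(\bar t)$. Choose a continuity point $t_1>t$ with $\varphi_a(t_1)<s$. The first gadget gives $t_1+\kappa_j\le2\bar t$, a contradiction. If $\varphi_b(\bar t)<s<\varphi_a(t)$, choose a continuity point $t_1<t$ with $\varphi_a(t_1)>s$. The reverse gadget gives $2\bar t\le t_1+\kappa_j$, again a contradiction. □

## 5 Strategy-Proof Rules for Threshold Graphs

We next realize threshold graphs in a model where agents may be absent and where chosen facilities can be forced open. Section 6 removes both conveniences.

Let $\Lambda=[-4000,4000]$. Each of $q$ agents reports a point of $\Lambda$, or $\bot$ (absent). The *pattern* of a profile is its set of present agents. A *rule* maps profiles to finite sets of reals and satisfies (1) for every present agent and every deviation, including $\bot$. Here $d(\cdot,\emptyset)=\infty$. Lemma 1 holds for rules, with the option set closed within $\Lambda$.

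**Definition 3** (Demands)**.** A *demand* is a pair $(w,X)$ with rational data, of one of two types.

1. $X$ is a set of profiles in which one agent ranges over a closed interval and all other reports are fixed. The point $w\in\Lambda$ lies outside this interval.
2. $X$ consists of all profiles with a given nonempty pattern, and $w\in[0,1]$.

A rule $G$ *certifies* the demand if there is a Borel rule $\Phi$ with $\Phi(x)\subseteq G(x)$ everywhere and $\Phi(x)=\{w\}$ on $X$. A rule $F$ *meets it within $\epsilon$* if $d(w,F(x))\le\epsilon$ for every $x\in X$ with reports in $[-2000,2000]\cup\{\bot\}$.

**Lemma 4.** *Let $K\ge5$. From a threshold graph one can compute a set of agents, a list of demands and a rational $\epsilon_0>0$ with the following properties. The numbers of agents and demands do not depend on the windows.*

*(a) An exact solution yields a Borel rule that outputs at most $K-1$ points, all in $\Lambda$, and certifies every demand.*

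*(b) Let $\epsilon<\epsilon_0$. A rule $F$ that always has at most $K-1$ points in $\Lambda$, and meets every demand within $\epsilon$, yields an $\epsilon$-solution definable from $F$.*

### The Construction

*Room 1* and *room 2* are the intervals of radius 300 around $-1000$ and $1000$. Positions within a room are measured from its center. There are two agents called *readers*, and $z_i$ is the report of reader $i$ measured from the center of room $i$. Each node $u$ on side $i$ has two *control agents* $u^L,u^R$, whose *homes* are at $-100$ and $100$ in room $i'$.

We designate certain sets of four control agents, one for each home, as *tests*. The triples contained in tests are *atoms*. An atom *belongs* to the room where it has only one agent. It is *lower* if that agent has superscript $L$, and *upper* otherwise. When an atom of room $i$ is present, reader $i$ will face a gap in her option set that depends on $z_{i'}$. A test will allow its two atoms to disagree in one room, but not in both.

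*Edge tests.* Each edge $uv$ has the test $\{u^L,u^R,v^L,v^R\}$. Its literal at $u$ owns the atoms $\{u^L,u^R,v^L\}$ and $\{u^L,u^R,v^R\}$. The *main atom* of the literal is the lower one if the literal is positive, and the upper one if it is negative. The other atom is its *partner*.

*Link tests.* At a node $u$, we may *link* a positive literal on an edge $uv$ to a negative literal on another edge $uv'$, by the test $\{u^L,u^R,v^L,v'^R\}$. This test contains the two main atoms, together with two new *auxiliary* atoms in the other room. Each link carries the *left probe* $[-9,-8]$, the *right probe* $[8,9]$, or both.

- At a copy node, link every positive literal to every negative literal, with both probes.
- At a sum node with positive literals $1,2$ and negative literals $3,4$, link $(1,3)$ and $(2,4)$ with the left probe. Link $(1,4)$ and $(2,3)$ with the right probe.

The graph is simple, so atoms with different roles are different triples.

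Each atom has an *outer interval* and one or two *requirements* $(I,J)$, listed in Table 1. The intention is that its gap always lies in the outer interval, and contains $I$ whenever $z_{i'}\in J$. Each requirement gets one further agent, its *inspector*.

| Atom | Outer interval | $I$ | $J$ |
|---|---|---|---|
| Main atom | $(p-20,\ p'+20)$ | $(p'-20,\ p+20)$ | $[0,1]$ |
| Partner, positive literal $\lambda$ | $(-26,60)$ | $(-14,60)$ | $W_\lambda$ |
| Partner, negative literal $\lambda$ | $(-60,26)$ | $(-60,14)$ | $W_\lambda$ |
| Lower auxiliary | $(-60,14)$ | $(-60,14)$ | each probe of the link |
| Upper auxiliary | $(-14,60)$ | $(-14,60)$ | each probe of the link |

Table 1: Gap specifications. Here $[p,p']$ is the interval of the literal's node, taken to be $[-6,6]$ at a sum node.

Let $C=\{k/K:1\le k\le K-5\}\subset\Lambda$, and call the point $0\in\Lambda$ the *wall*. Both readers are present in all of the following demands.

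- **(D1)** At the pattern of each test, demand the wall and each point of $C$. At the pattern of an atom with one of its inspectors, demand each point of $C$.
- **(D2)** For a requirement $(I,[a,b])$ of an atom of room $i$, put the atom's agents at home. Put reader $i$ and the inspector at the midpoint of $I$, and let $z_{i'}$ range over $[a,b]$. Demand the left end of $I$, and the points $-20$, $2a+20$ and $2b+20$ of room $i'$. These three lie outside $[a,b]$, since $-9\le a<b\le a+1$.
- **(D3)** For an atom of room $i$ and each end $w$ of its outer interval, put the atom's agents at home and reader $i$ at $w$. Let $z_{i'}$ range over $[-9,9]$, and demand $w$.

Let $\epsilon_0$ be the minimum of $1/(2K)$ and the lengths of the intervals $J$.

### From Solutions to Rules

*Proof of Lemma 4(a).* We first give each atom of room $i$ an open gap that depends on $z_{i'}$.

Main atoms have empty gaps when $z_{i'}\notin[0,1]$. Otherwise, at a copy node the gap is $(\theta-20,\theta+20)$. At a sum node the gaps $(\ell_k,r_k)$ are given by
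$$\ell_1=\ell_3=-20,\quad \ell_2=\ell_4=-20+2\theta_2-2\theta_3,\quad r_1=r_4=20+2\theta_1,\quad r_2=r_3=20+2\theta_3.$$
In each case the midpoint of the gap is the literal's threshold.

Suppose the main atom of $\lambda$ has gap $(\ell,r)$ and $z_{i'}\in W_\lambda$. Then its partner has gap $(\ell,60)$ if $\lambda$ is positive, and $(-60,r)$ if $\lambda$ is negative. For $z_{i'}\notin W_\lambda$, the partner copies the main gap. An auxiliary atom has gap $I$ when the other room's reader is in one of the link's probes, and an empty gap otherwise. These gaps obey Table 1.

For an atom $A$ of room $i$, let $\pi_A$ be the point outside its gap nearest to reader $i$'s report. Both atoms of a negative literal break ties to the right, and all other atoms break ties to the left.

*In every test, the two atoms of at least one room give the same point.* In an edge test, disagreement in room $i$ requires $z_{i'}\in W_\lambda$. Disagreement in both rooms therefore forces $z\in[0,1]^2$. There, a main atom and its partner disagree exactly when their literal holds, so consistency rules this out. In a link test at a node on side $i$, the auxiliary atoms disagree only if $z_i$ lies in one of the link's probes. In that case the main atoms either both have empty gaps, or both select their shared endpoint.

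Now put $G=C\cup G'$, where $G'=\emptyset$ if a reader is absent. Otherwise let $S$ be the set of present agents other than the readers, and define $G'$ by cases.

1. $S$ is an atom $A$ of room $i$. Output the wall and $\pi_A$. Also output the report of reader $i'$ if it lies on room $i$'s side of the wall.
2. $S$ is a test. Output the wall and the points $\pi_A$ of its four atoms.
3. $S$ is an atom of room $i$ with the inspector of its requirement $(I,[a,b])$. Output the point $y$ outside $I$ nearest to the inspector's report, with ties to the left. In room $i'$, output
$$s_1=\begin{cases}-20,&z_{i'}<a\\2a+20,&z_{i'}\ge a\end{cases}\qquad s_2=\begin{cases}-20,&z_{i'}\le b\\2b+20,&z_{i'}>b\end{cases}\qquad s_3=2b+20.$$
If $z_{i'}\notin[a,b]$, two of these coincide, and we also output the inspector's report.
4. $S$ contains a four-element set of neither kind 2 nor kind 3. Take the first such set in a fixed order, and output the reports of its four members.
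5. Otherwise output nothing.

Thus $|G'|\le4$ and $|G|\le K-1$.

We check that $G$ is a rule. A reader never gains by leaving, and nobody gains by deviating when a reader is absent.

*Cases 1 and 2.* Control agents have no influence except by leaving, and leaving only shrinks the output. Indeed, an atom's output is contained in that of any test containing it: a reader who has crossed the wall is outside all her gaps, so the test also outputs her report.

Reader $i$ cannot improve the points $\pi_A$ for atoms of room $i$, since each is her nearest point in a set that she does not influence. Any other point that she can create or move lies on room $i'$'s side of the wall. If her peak is on that side, her cost is already zero. If not, the wall is at least as good for her.

*Case 3.* The inspector has cost zero unless his peak is in $I$ and $z_{i'}\in[a,b]$. In that event no deviation, including $\bot$, opens a facility in $I$, so $y$ is best for him. For reader $i'$, each of $s_1,s_2$ is the nearer of two fixed points. The only further point that she can add lies in $I$. She can add it only when her peak is in $[a,b]$, where $s_3$ is closer. The remaining agents can only make $G'$ empty.

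*Cases 4 and 5.* In case 4 the four selected agents have cost zero, and the departure of any other non-reader leaves the selection unchanged. Every $S$ with $|S|\ge5$ falls in case 4. This is because an inspector belongs to only one set of kind 3, and among five control agents two share a home. So in case 5 we have $|S|\le3$, and every deviation leaves $G'$ empty.

It remains to certify the demands. For a demand with pattern $P$, let $\Phi=G$ on patterns strictly containing $P$, and $\Phi=\emptyset$ on patterns not containing $P$. Provided $\Phi\subseteq G$, no deviation from these patterns is profitable. On $P$ itself, define $\Phi$ as follows.

- For (D1), use the demanded constant.
- For (D2), use $\{y\}$, $\{s_2\}$, $\{s_1\}$ and $\{s_3\}$ respectively.
- For (D3), output only reader $i$'s report when it lies outside the outer interval, and output $G$ otherwise.

Each choice is contained in $G$ and satisfies (1). For (D3), only reader $i$ controls which alternative applies, and she has cost zero in the first. □

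### From Rules to Solutions

*Proof of Lemma 4(b).* Keep all present control agents at home. Consider a requirement $(I,J)$ of an atom of room $i$, and let $z_{i'}\in J$.

At the profile of (D2), the demands (D1) and (D2) account for $K-1$ distinct facilities in $\Lambda$, so there are no others. Hence no facility lies in $I^\epsilon$, the interval $I$ shortened by $\epsilon$ at each end. The inspector is at the midpoint of $I^\epsilon$, so by (1) this remains true when he leaves. Reader $i$ is also at the midpoint, so her option set at the atom avoids $I^\epsilon$. By (D3), she has options within $\epsilon$ of both ends of the outer interval.

Her option set therefore has a maximal gap $(\ell,r)\supseteq I^\epsilon$, contained in the outer interval enlarged by $\epsilon$. When she reports a point of this gap other than its midpoint, Lemma 1(b) shows that the nearer endpoint is open.

Define $\theta_\lambda(z_{i'})=(\ell+r)/2$, using the main atom of $\lambda$. By Table 1, this lies in $[p-\epsilon,p'+\epsilon]$.

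Say that a room *splits* in a test if, at the given $z$, its lower atom opens a point $y$ and its upper atom opens a point $y'<y$, both in $[-61,61]$. By leaving the test, the agent at $100$ can obtain $y$, and the agent at $-100$ can obtain $y'$. So the test has a facility in each of the disjoint intervals $[y,200-y]$ and $[-200-y',y']$. If both rooms split, these four facilities and the $K-4$ from (D1) exceed the limit of $K-1$. Hence *the two rooms never both split*.

Suppose a literal on side $i$ holds at $z\in[0,1]^2$. By Table 1, its lower atom opens its right endpoint and its upper atom opens its left endpoint. So room $i$ splits in the edge test. This proves consistency.

Now take a link on side $i$ with the left probe. Let $z_i=-8$ and $z_{i'}\in[0,1]$. The auxiliary atoms open points near $14$ and $-14$, so room $i'$ splits. Both main atoms open their left endpoints, and room $i$ does not split. Therefore $\ell^+\le\ell^-$, where the superscripts are the signs of the linked literals. In the same way, the right probe gives $r^+\le r^-$.

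At a sum node, adding the four inequalities gives $\theta_1+\theta_2\le\theta_3+\theta_4$. At a copy node, every positive threshold is at most every negative one. Replace them all by the maximum of the positive thresholds. This only shrinks the sets where literals hold, so we obtain an $\epsilon$-solution. Each threshold is first-order definable from $F$. □

## 6 Distributions for Rules

Finally, we enforce the demands through the social cost alone. One facility is spent on a distant site, where the absent agents stand.

**Lemma 5.** *Let $K\ge5$, and take $m\ge1$ demands on $q$ agents. There is $n_0=n_0(K,q,m)$ such that, for $n\ge n_0$ and rational $\epsilon>0$, one can compute an empirical $\mathcal D$ and a rational $\gamma>0$ with the following properties.*

*(a) A rule as in Lemma 4(a) yields a strategy-proof mechanism of cost $\mathrm{fb}(\mathcal D)$.*

*(b) A strategy-proof mechanism of cost below $\mathrm{fb}(\mathcal D)+\gamma$ yields, by fixing reports and rescaling, a rule as in Lemma 4(b).*

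*Each profile in the support of $\mathcal D$ has a unique optimal set of facilities, and its points are rational.*

*Proof.* Rescale $\Lambda$ to $[0,1]$, and rescale $\epsilon$ with it. We work on a longer interval, which is rescaled to $\Omega$ at the end. Order the demands $(w_k,X_k)$ so that $w_1\le\dots\le w_m$. We may assume that $\epsilon<1/10$, and that in each demand of type 1, $\epsilon$ is less than the distance from $w_k$ to the interval. Put
$$P=q+2,\quad H=q+mP+1,\quad T=2Hm+2,\quad R=mT,$$
$$v_k=10R+kT\quad(0\le k\le m+1),\qquad e_k=100nRk\quad(1\le k\le K-1).$$
The locations are $[0,e_{K-1}]$, and every $v_k$ lies in $[10R,12R]$. The agents and their default positions are as follows.

- The $q$ *inner agents*, for whom the position $v_0$ represents $\bot$.
- For each $k\le m$, a *pointer group* of $P$ agents at $w_k$.
- One *sentinel* at $v_0$.
- *Background agents*: for each $1\le k\le m$, there are $H$ at $w_k$, $2H$ at $v_k/2$ and $H$ at $v_k$. There are also $H(m+1)$ at $0$ and $Hm$ at $v_{m+1}$.
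- *Anchors*: $Z$ at each of $0,1$, and $2Z$ at each of $v_0,v_{m+1}$. Here $Z=6B+1$, and $B$ counts the agents in the previous four items.
- *Remote agents*: one at each of $e_1,\dots,e_{K-2}$.

This list defines $n_0$. Any further agents are remote agents at $e_1$.

Extend an inner profile $x$ by these defaults. Obtain $x^{(k)}$ by moving pointer group $k$ to $v_k$, and $x^{(*)}$ by moving the sentinel to $e_{K-1}$.

*Step 1: the optimal outcomes.* We claim that, for every $x$, the unique optimum is
$$\{w_k,v_k,e_1,\dots,e_{K-2}\}\ \text{ at }x^{(k)},\qquad\{v_0,e_1,\dots,e_{K-1}\}\ \text{ at }x^{(*)}.\tag{3}$$

These outcomes have total cost at most $12nR$. So in an optimum, each occupied site $e_l$ has a facility that serves no other site, and which therefore sits at $e_l$. At $x^{(*)}$ one facility remains, and $v_0$ is the unique median of the remaining agents.

At $x^{(k)}$ two facilities remain. Placing them at $0$ and $v_0$ costs at most $5ZR+6BR<6ZR$. So in an optimum one is within $3R$ of $[0,1]$, the other is within $3R$ of $[v_0,v_{m+1}]$, and each serves the anchors of its interval. Moving one a distance $s$ toward its interval from outside saves at least $2Zs$ and loses at most $Bs$. Hence they are at some $w\in[0,1]$ and $v\in[v_0,v_{m+1}]$.

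Fix $w$. For each $1\le l\le m$, the background agents at $v_l$ and $v_l/2$ together pay
$$H|v-v_l|+2H\min\{v_l/2-w,\ v-v_l/2\}=Hv-2H\min\{w,\max\{0,v-v_l+w\}\}.$$
The background agents at $v_{m+1}$ cancel the linear terms. The background cost is thus nonincreasing in $v$, varies by at most $2Hm$, and is constant on $[v_k,v_{k+1}-1]$. The anchors' cost is constant. Pointer group $k$ and the at most $q+1$ other agents at $v_0$ together pay at least $|v-v_k|$ more than they do at $v=v_k$. Since $T-1>2Hm$, we must have $v=v_k$.

The agents at $v_l/2$ may now be assigned to $w$ for $l\le k$, and to $v$ for $l>k$. Set aside the block of $H$ background agents with index $k$ at $w_k$. The other background agents served by $w$ split into $H(m+k)$ weakly left of $w_k$ and $H(m+k)$ weakly right of it. Fewer than $H$ inner and pointer agents lie in $[0,1]$, so the block set aside forces $w=w_k$. This proves (3).

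*Step 2: the distribution.* Let $\mathcal D$ be uniform on the following profiles.

- For a demand $k$ of type 1, take $x^{(k)}$, where $x\in X_k$ has the varying agent at the end of her interval farther from $w_k$.
- For a demand $k$ of type 2, take $x^{(k)}$ for the two profiles $x\in X_k$ with all present agents at $0$, or all at $1$.
- For each inner pattern, take $x^{(*)}$ with all present agents at $0$.

At each of these profiles, consider the outcomes whose sorted coordinates differ from (3) by at least $\epsilon$ somewhere. They form a compact set. Their least excess social cost is positive, and can be computed by finitely many linear programs. Let $\gamma$ be the smallest such excess divided by the number of profiles.

*Step 3: proof of (a).* Let $G$ be the rule, with certificates $\Phi_k$. Choose a *leader* in each pointer group. The mechanism reads only the inner agents, the leaders and the sentinel. Let $y$ be the largest report of a leader, clipped to $[v_0,v_{m+1}]$.

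If some report that is read exceeds $20R$, output $\{y,e_1,\dots,e_{K-1}\}$.

Otherwise, form an inner profile $x$ by reading reports above $8R$ as $\bot$ and reports in $(1,8R]$ as $1$. Put $Y=G(x)$ if no leader reports above $8R$. Put $Y=\Phi_k(x)$ if only leader $k$ does, and $Y=\emptyset$ if several do. Output
$$Y\cup\{y\}\cup\{e_1,\dots,e_{K-1-|Y|}\}.$$
On the support of $\mathcal D$, this agrees with (3).

No agent can bring $y$ closer to her peak by misreporting. Consider an agent whose report is read.

- If her peak exceeds $20R$, truthful reporting opens every $e_l$, and $y$ is closer to her than $[0,1]$.
- If her peak lies in $(8R,20R]$, her nearest facility is always $y$.
- If her peak is at most $8R$, the points $e_l$ are irrelevant to her. An inner agent cannot improve $Y$, because $G$ and the $\Phi_k$ are rules. A leader or the sentinel can only shrink $Y$, because $\Phi_k\subseteq G$.

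So the mechanism is strategy-proof.

*Step 4: proof of (b).* Let $f$ be strategy-proof with cost below $\mathrm{fb}(\mathcal D)+\gamma$. On the support, its output is within $\epsilon$ of (3). Let $F(x)$ be its output at the default extension of $x$, and put $F_k(x)=f(x^{(k)})$ and $F_*(x)=f(x^{(*)})$. All of these are rules.

When all present agents are at $0$, $F_*$ has no facility left of $v_0-\epsilon$. By Lemma 1(a), this persists wherever they move. Moving them one at a time within $[0,1]$, (1) preserves the existence of a facility at or left of $v_0+\epsilon$. So $d(v_0,F_*(x))\le\epsilon$ for all $x$. The sentinel can obtain $F_*(x)$ by misreporting, and hence $d(v_0,F(x))\le\epsilon$. Thus $F(x)$ has at most $K-1$ points in $[0,1]$.

Lemma 1(a), applied to pointer group $k$, gives $d(w_k,F(x))\le d(w_k,F_k(x))$. It therefore suffices to show that $F_k$ meets demand $k$.

For type 1, let the varying agent be at the far end $p$ of her interval. Her nearest facility $y$ is within $\epsilon$ of $w_k$, and she has no option closer to $p$ than $y$. At any other point of her interval, $y$ is then her unique nearest option. So $y$ is open throughout $X_k$.

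For type 2, after rescaling we have $w_k\in[1/2,0.51]$, and the relevant reports lie in $[1/4,3/4]$. By Lemma 1(a) and the two support profiles, $F_k$ avoids
$$[0,w_k-\epsilon)\cup(w_k+\epsilon,\ 2-w_k-\epsilon)$$
on all of $X_k$. Start with every present agent at $0$, and move them to their reports one at a time. If a facility within $\epsilon$ of $w_k$ is open before a move, the mover receives one at least as close to her. That facility lies at or left of $1+\epsilon$, and hence again within $\epsilon$ of $w_k$. □

*Proof of Theorem 2.* Apply Lemmas 3, 4 and 5 in turn, decreasing $\epsilon$ below $\epsilon_0$ if necessary. The numbers $q$ and $m$ depend on neither $W$ nor $\epsilon$. The functions recovered in (b) are definable from $F$, and therefore from $f$. □

## 7 Consequences for Learned Mechanisms

### Networks That Are Strategy-Proof by Construction

An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ definable in it, with parameters, is a finite union of points and intervals. Wilkie [1996] proved that the real field with exponentiation is o-minimal. Every finite network with real weights, built from arithmetic operations, comparisons, ReLU, min, max, sigmoid, tanh and softmax, is definable in that structure. Such networks include MoulinNet, and they may be discontinuous.

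**Theorem 3.** *For every $K\ge5$ and all sufficiently large $n$, there are an empirical $\mathcal D$ and $\gamma>0$ with the following properties. Some strategy-proof mechanism has cost $\mathrm{fb}(\mathcal D)$. Every strategy-proof mechanism definable in an o-minimal expansion of the real field has cost at least $\mathrm{fb}(\mathcal D)+\gamma$.*

*Proof.* Take the system of Lemma 2 in dimension one, with $L=1$, $A_1=-1$ and $v=c=1$. Apply Theorem 2 with $\epsilon<\delta/2$. The exact solution gives the first claim.

A definable strategy-proof mechanism of cost below $\mathrm{fb}(\mathcal D)+\gamma$ would give an $\epsilon$-solution in which $h$ is definable. For a suitable $t$, Lemma 2(b) says that $h$ has sign $(-1)^k$ at $t_k=\sigma_1^k(\sigma_0(t))$ for all $k$. The sequence $t_k$ is monotone. So $\{h>0\}$ is not a finite union of points and intervals, a contradiction. □

Allowing more general programs does not yield a complete search space either.

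**Corollary 1.** *Let $K$ and $n$ be as in Theorem 1. Let $f_1,f_2,\dots$ be strategy-proof mechanisms whose outputs at rational profiles can be computed to any precision, uniformly in the index. Then $\inf_kg(f_k;\mathcal D)>\mathrm{opt}(\mathcal D)$ for some empirical $\mathcal D$.*

*Proof.* Otherwise, a search for $k$ with $g(f_k;\mathcal D_M)<\mathrm{fb}(\mathcal D_M)+\gamma_M$ would succeed exactly when $M$ does not halt. But the non-halting machines are not recursively enumerable. □

### Mechanisms with Low Regret

**Corollary 2.** *Let $K$ and $n$ be as in Theorem 1, and let $\eta(\mathcal D,\gamma)$ be any computable function with positive rational values. There are an empirical $\mathcal D$, a rational $\gamma>0$ and a piecewise-constant mechanism $f$ of regret at most $\eta(\mathcal D,\gamma)$ such that*
$$g(f;\mathcal D)=\mathrm{fb}(\mathcal D)\le\mathrm{opt}(\mathcal D)-\gamma.$$

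*Proof.* A *grid mechanism* rounds each report to the nearest multiple of $1/s$, for an integer $s$, and looks up an outcome on the same grid. Its cost and regret are exactly computable. Given $M$, search for a grid mechanism of cost $\mathrm{fb}(\mathcal D_M)$ and regret at most $\eta(\mathcal D_M,\gamma_M)$.

If $M$ does not halt, round the inputs and outputs of the mechanism from Theorem 1(a). The resulting regret is at most $2/s$. The cost is unchanged if the grid contains the support profiles and their optimal outcomes, which are rational by Lemma 5. So the search succeeds for every non-halting $M$.

The non-halting machines are not recursively enumerable, so the search must also succeed for some halting $M$. Theorem 1(b) completes the proof. □

### Distributions with Full Support

Golowich et al. [2018] assume that the distribution has full support. Mix any of our distributions with the uniform distribution on $\Omega^n$, giving the latter weight $\gamma/4$. This changes the cost of every mechanism by at most $\gamma/4$. So $\mathrm{opt}$ remains uncomputable for these full-support mixtures, and the definable mechanisms of Theorem 3 remain at least $\gamma/2$ from optimal.

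## 8 Conclusion

With five or more facilities and correlated peaks, optimal deterministic strategy-proof design on a line can simulate arbitrary computation. This limits both characterization-based and regret-based learning as general methods, though either may work well on particular distributions.

The construction uses one facility for absent agents, one as a wall, and three for two competing rooms. We do not know whether two, three or four facilities suffice. It also remains open whether the optimum is computable for product distributions, for anonymous mechanisms, or for randomized mechanisms that are strategy-proof in expectation.
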